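# Storing a Learned Index in the Order of Its Keys: Constant Expected Time with Constant Space Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learned indexes trade space for time. Constant expected query time has required an index that grows with the data, while constant space overhead has given $O(\log\log n)$ at best. We show that this trade-off comes from keeping the array exactly sorted. Given $n$ i.i.d. keys from an unknown distribution on $[0,1)$ with bounded density, we reorder $O(n/\log n)$ of them so that rank queries take $O(1)$ expected time. The keys are unmodified, they fill exactly $n$ cells, and only $O(1)$ other words are kept. The number of reordered keys is optimal already for uniform data. In the same space, with more keys reordered, we support predecessor queries, insertions of fresh samples and deletions chosen independently of key values in $O(1)$ amortized expected time. For arbitrary $O(\log n)$-bit integer keys and any operation sequence fixed in advance, we obtain the optimal $O(\log\log n)$ amortized expected time. The best previous bound for an ordered dictionary in this space was $O(\log n)$. The upper bounds follow from one construction, which stores a linear-size random access memory in the order of the keys and keeps constant-time access to their sorted order.

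## 1 Introduction

A learned index predicts the position of a query in a sorted array and corrects the prediction by a local search (Kraska et al., 2018). Its appeal is that a small model can replace a large search tree. This raises a basic question: how small can the index be while queries remain fast?

Zeighami and Shahabi (2023) studied this question for i.i.d. keys. For bounded densities, they obtained $O(1)$ expected query time with space overhead $O(n^{1+\epsilon})$. For distributions whose c.d.f. is known and easy to evaluate, they obtained $O(\log\log n)$ time with $O(1)$ overhead. Croquevielle et al. (2024) later achieved constant time with $O(n)$ words. The two ends of this trade-off have remained apart, and on a sorted array they must: without an index, even uniform keys need $\Omega(\log\log n)$ probes (Yao and Yao, 1976).

These results treat the order of the array as fixed. Yet $n$ keys can be arranged in $n!$ ways, so the choice of arrangement can carry about $n\log n$ bits, as much as a linear-size index. The difficulty is that the same order must also serve for searching.

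We show that it can do both. Call a table *implicit* if it consists of the $n$ unmodified keys in $n$ cells, together with $O(1)$ further words. We prove the following.

1. For i.i.d. keys from an unknown bounded density on $[0,1)$, an implicit table answers any rank query in $O(1)$ expected time. Only $O(n/\log n)$ keys leave their sorted positions. For uniform keys, constant time requires $\Omega(n/\log n)$ keys to do so.
2. For the same distributions, an implicit table supports insertions, deletions, and predecessor and successor queries in $O(1)$ amortized expected time. Here insertions are fresh samples, and the operation sequence is chosen without seeing the key values.
3. For arbitrary integer keys of $O(\log n)$ bits, and any operation sequence fixed in advance, an implicit table supports the same operations in $O(\log\log n)$ amortized expected time. This query time is optimal even when linear extra space is allowed.

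The first result attains the best time and the best space of Zeighami and Shahabi (2023) together, without knowledge of the distribution. The second gives an updatable learned index with no gaps and no separate model. The third is, to our knowledge, the first implicit ordered dictionary with sub-logarithmic query time for arbitrary keys from a polynomial universe, even in the static case.

Behind these results is a general statement. For keys that are distinguished by their first $O(\log n)$ bits, an index of $m$ words can be exchanged for $\Theta(m)$ keys out of place, and conversely, with constant slowdown. This holds for $m$ between $\sqrt n$ and a small constant times $n$.

## 2 Preliminaries and Related Work

### 2.1 Problem Definition

**Setup.** Logarithms are to base 2, and $[k]=\{0,\dots,k-1\}$. We use a randomized word RAM with $\Theta(\log n)$-bit words and standard arithmetic. Keys are distinct and are of one of two kinds.

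- *Integer keys* lie in $[2^w]$. The *code* of such a key is the key itself.
- *Real keys* lie in $[0,1)$. The code of $x$ is $\lfloor 2^wx\rfloor$. Comparing reals and computing a code take constant time, as in the index of Zeighami and Shahabi (2023).

Throughout, $w\le C\log n$ for a constant $C$.

**Queries.** Let $a_0<\dots<a_{n-1}$ be the keys. The *rank* of $q$ is $r(q)=|\{i:a_i\le q\}|$. The *predecessor* of $q$ is the largest key that is at most $q$, and the *successor* is the smallest key that is at least $q$. The operation *select*$(i)$ returns $a_i$. Rank and select together answer exact match and range queries.

**Implicit tables.** The keys are stored in a table $T$, one per cell. An algorithm may read a key, exchange two cells, append a newly inserted key, or drop the last cell when its key is deleted. It may not alter a key. The table is *implicit* if only $O(1)$ other words are used, both between and during operations. Preprocessing of a static table may use temporary space. The key $a_i$ is *misplaced* if it is not in cell $i$.

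**Updates.** Operation sequences are fixed before the algorithm draws its random bits. In the *sampling model* for a distribution $\chi$, the sequence is also fixed before the keys are drawn:

- An insertion adds a fresh independent sample from $\chi$.
- A deletion names an earlier insertion whose key is still present.
- A query is either a fixed number or a present key, named in the same way.

The algorithm sees only the resulting values.

### 2.2 Related Work

**Learned indexes and interpolation search.** Interpolation search takes $O(\log\log n)$ expected probes without an index on uniform keys (Yao and Yao, 1976; Perl et al., 1978). Willard (1985) extended this to unknown regular distributions. Faster or updatable variants use at least linear extra space (Mehlhorn and Tsakalidis, 1993; Andersson and Mattsson, 1993; Kaporis et al., 2006). So does the constant-time index of Croquevielle et al. (2024), which does not need independent keys. ALEX (Ding et al., 2020) supports updates by leaving gaps in the array. Croquevielle et al. (2026) prove lower bounds for piecewise models followed by local search in a sorted array, a class that does not contain our tables.

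**Implicit dictionaries.** Work on implicit ordered dictionaries began with Munro and Suwanda (1980) and reached $O(\log n)$ time per operation (Franceschini and Grossi, 2006), which is optimal for comparisons. The usual tool stores one bit in the relative order of two keys (Munro, 1986), so reading a pointer costs $\Theta(\log n)$ time.

For *membership* queries, Yao (1981) asked whether tables should be sorted, and proved that they should be when the universe is huge and there is no extra storage. For smaller universes, Fiat et al. (1992) and Fiat and Naor (1993) obtained constant time by reading whole words from the arrangement of the keys.

The closest work to ours is partner hashing (Bender, Kuszmaul and Zhou, 2025), a full dynamic hash table with constant-time operations. We borrow its distinction between a logical and a physical layout, and its idea of writing memory by exchanging keys whose logical positions can be recognized. Partner hashing does not support ordered queries. Its logical layout is determined by hashing, and recording the sorted order of such a layout explicitly would take about $n\log n$ bits, the whole capacity of the permutation. We instead start from the sorted layout. The new problems are to recognize a displaced key's position without first searching for it, and to keep the memory intact when a whole interval of keys is deleted.

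**Compressed structures.** If keys may be re-encoded, compression frees room for an index (Elias, 1974; Franceschini et al., 2007; Blelloch et al., 2026). That is a different model. Here, as in the space accounting of learned indexes, the records stay as they are.

## 3 Query Time of Implicit Learned Indexing

### 3.1 Constant Time and Constant Space

**Theorem 3.1.** *Let $n$ keys be drawn i.i.d. from a distribution on $[0,1)$ with density at most $\rho$. There is an implicit table with $O(n/\log n)$ misplaced keys in which select takes $O(1)$ worst-case time and, for every $q$, computing $r(q)$ takes $O(1+\log\rho)$ expected time. Neither the construction nor the query algorithm knows the distribution or $\rho$.*

The model is a histogram, like the piecewise constant index of Zeighami and Shahabi (2023). What changes is where it is stored. Since select takes constant time, a range containing $k$ keys can be reported in sorted order in $O(k)$ further time.

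The same space also allows updates.

**Theorem 3.2.** *Consider the sampling model for an unknown distribution on $[0,1)$ with density at most $\rho$, starting from the empty set. There is an implicit table in which predecessor and successor queries take $O(1)$ expected time, and insertions and deletions take $O(1)$ amortized expected time. The constants depend only on $\rho$.*

Both theorems extend to other domains. Given a nondecreasing map $\varphi$ into $[0,1]$ that is computable in constant time, we can take codes of $\varphi(x)$ in place of $x$. It is then enough that $\varphi(X)$ has bounded density. Taking $\varphi$ to be the c.d.f. covers every continuous distribution with a known, constant-time c.d.f. Taking $\varphi(x)=\frac12+\frac{x}{2+2|x|}$ covers every unknown density that is $O((1+|x|)^{-2})$, including Gaussian, exponential and Cauchy densities.

### 3.2 Log-Logarithmic Time for Arbitrary Integer Keys

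The next result makes no assumption on how the keys are generated.

**Theorem 3.3.** *Fix $C$, and consider $w$-bit integer keys whose number $n$ always satisfies $w\le C\log n$.*

*(a) There is an implicit table, built in $O(n\log\log n)$ expected time, with the following guarantee for every operation sequence fixed in advance. Predecessor and successor queries take $O(\log\log n)$ expected time, and insertions and deletions take $O(\log\log n)$ amortized expected time.*

*(b) For every constant $a\ge1$, there is a static implicit table with $O(n/\log^a n)$ misplaced keys in which select takes $O(1)$ and rank takes $O(\log\log n)$ worst-case time.*

For $w=2\lceil\log n\rceil$, predecessor search needs $\Omega(\log\log n)$ time even with $O(n)$ freely written words and randomization (Pătraşcu and Thorup, 2006; 2007). Implicitness therefore costs only a constant factor in query time.

### 3.3 Trading Space for Misplaced Keys

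The static results are instances of the following exchange.

**Theorem 3.4.** *For every $C$ there is $c>0$ such that the following hold for all large $n$ and all sets of $n$ keys with distinct codes of at most $C\log n$ bits.*

*(a) For every string of $S\le cn\log n$ bits, there is an implicit table with $O(S/\log n+\sqrt n)$ misplaced keys that stores the string. Select, and reading any $\lceil\log n\rceil$ consecutive bits of the string, take $O(1)$ worst-case time.*

*(b) Conversely, any implicit table with $m$ misplaced keys can be simulated, with constant slowdown, by the sorted array and an index of $O((m+1)\log n)$ bits.*

Finally, the number of misplaced keys in Theorem 3.1 is optimal.

**Theorem 3.5.** *Let the keys and $q$ be independent and uniform on $[0,1)$. Consider any implicit table that always has at most $m$ misplaced keys and always answers rank queries correctly. If $n/((m+1)\log n)$ exceeds a sufficiently large constant, the expected number of cells read is*

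$$\Omega\left(\log\log\frac{n}{(m+1)\log n}\right).$$

*In particular, constant expected time requires $m=\Omega(n/\log n)$.*

## 4 Proofs

Section 4.1 builds the structure behind all the upper bounds. Sections 4.2–4.4 apply it, and Section 4.5 proves the lower bound. Three technical lemmas are proved in Appendix A.

### 4.1 The Cycle-Coded Array

Give the initial key $a_i$ the *identifier* $i$. Keys appended later receive the identifiers $n,n+1,\dots$

**Proposition 4.1.** *For every $C$ there are $c,\varepsilon>0$ such that the following holds for large $n$. Suppose a sorted table has $n$ keys with distinct codes of $w\le C\log n$ bits. In $O(n)$ expected time and $O(1)$ extra words, it can be turned into an implicit table that provides:*

- *a memory of $cn$ words, initially zero, with $O(1)$ worst-case reads and $O(1)$ expected-time writes;*
- *get$(i)$, which returns the key with identifier $i$, or reports that it was removed, in $O(1)$ worst-case time;*
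- *up to $\varepsilon n$ calls to append$(x)$ and remove$(i)$, in $O(1)$ amortized expected time each.*

*The structure may report failure, during construction or during a removal. It never loses a key or returns a wrong answer. If the removals are independent of its random bits, it fails with probability $O(n^{-4})$.*

*In a version without append and remove, a memory with $k$ nonzero words leaves $O(k+\sqrt n)$ keys misplaced.*

The construction has three layers. A hash function, held in $O(1)$ words, lets us read a small table from a few keys. That table gives each key of a large region a *label*, determined by its approximate rank. The labels then let us read a large memory from short cycles of displaced keys. Each layer is read using only the ones before it.

#### 4.1.1 Labeling Keys

Let $d=\lfloor(\log n)/10\rfloor$ and $V=2^d$. View a code as $D=\lceil w/d\rceil=O(1)$ digits in base $V$. Set

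$$B=3DV^3,\qquad z=4BV=O(n^{0.4}),\qquad \ell=\lfloor n/(2V^2)\rfloor .$$

Choose a prime $p\in(2^w,2^{w+1})$. Let $h$ and $\sigma$ be independent random polynomials of degree at most 99 over $\mathbb F_p$, with their values reduced modulo $V$. Each is 100-wise independent and takes any given value with probability between $1/(2V)$ and $2/V$. We write $h(x)$ for the hash of the code of $x$.

The prime is found by sampling and Miller–Rabin tests, in polylogarithmic expected time and $O(1)$ words, with error probability $n^{-5}$. A composite $p$ would affect only the failure probability.

The first $z$ cells form the *boot zone*. The next $V^2\ell$ cells form the *grid*, which is cut into $V^2$ *segments* of $\ell$ consecutive cells. For $s,t\in[V]$, segment $sV+t$ has the label

$$(t+\sigma(s))\bmod V .$$

A *grid key* is a key that starts in the grid. Its label is that of its initial segment, wherever the key moves later.

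Let $y_j$ be the code of the first key of segment $j$. A grid key with code $y$ starts in segment $|\{j:y_j\le y\}|-1$. Since there are only $V^2$ segments, a trie of large degree computes this number quickly.

**Lemma 4.2.** *There is a string $Q$ of $B$ digits in base $V$ such that $|\{j:y_j\le y\}|$ can be computed, for any code $y$, in $O(1)$ time by reading digits of $Q$. Each digit can be computed from the sorted grid in $O(\log n)$ time and $O(1)$ words.*

We store $Q$ in the first $B$ cells by enforcing the following invariant.

> **(I1)** For each $i<B$, the key in cell $i$ has hash value $Q[i]$.

For $i=0,\dots,B-1$ in turn, scan cells $i,\dots,z-1$ for a key with hash value $Q[i]$ and exchange it into cell $i$. If there is none, report failure. This takes $O(z^2)=o(n)$ time and does not touch the grid.

As long as (I1) holds, the label of any grid key can be computed from the key in $O(1)$ worst-case time.

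#### 4.1.2 Encoding Memory

For $s\in[V]$ and $o\in[\ell]$, *column* $(s,o)$ consists of the cells at offset $o$ in the segments $sV,\dots,sV+V-1$. These segments carry all $V$ labels. We call the cell in the segment with label $b$ *cell $b$* of the column. Its address is computable in constant time.

Let $\beta\le1/4$ be a constant, fixed below, and let $\ell'=\lfloor\beta\ell\rfloor$. Columns with $o<2\ell'$ are *reserve* columns. The others are *active*.

We distinguish the physical table $T$ from a *logical* table $L$. They agree outside the active columns, and they are equal at the start. The logical table satisfies a second invariant.

> **(I2)** In $L$, cell $b$ of each active column holds a grid key with label $b$.

Fix an active column and index its cells by $b\in[V]$. Within it, $T[b]=L[\pi(b)]$, where $\pi$ is a product of disjoint 3-cycles. By (I2),

$$\pi(b)=\operatorname{label}(T[b]).$$

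Thus $\pi$ can be evaluated in constant time. Since $\pi^3$ is the identity, the key $L[b]$ is in physical cell $\pi^2(b)$.

Let $P=V/4$. The column stores $V/16$ *registers* with values in $[P]$. Register $i$ has value zero when $\pi(i)=i$. It has value $y\ne0$ when $\pi$ contains a cycle

$$i\;\mapsto\;P+j\;\mapsto\;2P+((j+y)\bmod P)\;\mapsto\;i$$

for some $j\in[P]$. There are no other cycles. The value is recorded as a *difference*, so the choice of $j$ is free and can be used to avoid the other cycles.

**Algorithm 1: registers of one column**

```
Read(i):
    return (π(π(i)) − π(i)) mod P

Write(i, y):
    if π(i) ≠ i: return the three keys of i's cycle to their logical cells
    if y ≠ 0:
        repeat
            draw j uniformly from [P]
            u ← P + j;   v ← 2P + ((j + y) mod P)
        until π(u) = u and π(v) = v
        (T[i], T[u], T[v]) ← (T[u], T[v], T[i])
```

Each of the fewer than $V/16$ other cycles excludes at most two values of $j$. Hence at least half of the $P$ values are available, whatever the registers contain. A write therefore takes at most two trials in expectation. It changes neither $L$ nor any other register.

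There are at least $V\ell/2$ active columns, so for large $n$ there are at least $V^2\ell/32\ge n/100$ registers. Each holds $d-2=\Omega(\log n)$ bits. Grouping a constant number of registers into a word gives a memory of $c_0n$ words, where $c_0>0$ depends only on $C$. This memory is initially zero.

#### 4.1.3 Accessing and Updating Keys

We keep two arrays in the memory. The array `where` maps each identifier to its logical cell, or to a mark that it was removed. The array `who` maps each logical cell to the identifier of its key. Then get$(i)$ reads `where`$[i]$ and, if that cell is in an active column, applies $\pi^2$.

Both arrays start as the identity, except in the boot zone. We compute the entries there by counting ranks, in $O(z^2)$ time.

Each update will change $O(1)$ entries, so the arrays can be stored sparsely. Cut each into pages of $\kappa=\lceil\varepsilon^{-1/2}\rceil$ entries and keep a directory of pages. A zero in the directory means that the page is still the identity. A page is allocated when it is first written. Accesses take constant time, and the total size is

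$$O\big(n/\kappa+\kappa(z+\varepsilon n)\big)=O(\sqrt\varepsilon\,n)\text{ words.}$$

Call a logical cell *pinned* if (I1) or (I2) constrains it. A key removed from a pinned cell needs a substitute with the same hash value or the same label, respectively. We keep $2V$ stacks of identifiers for this purpose:

- Keys in columns with $o<\ell'$ are placed on $V$ stacks according to their labels.
- Keys in columns with $\ell'\le o<2\ell'$ are placed on $V$ stacks according to their hash values.

As linked lists, the stacks take $O(\beta n)$ words and are built in $O(n)$ expected time.

**Append.** Put the key in a new last cell and update the two arrays.

**Remove.** Let $x$ be the key to be removed.

1. If $x$ is in a pinned cell, pop the stack for the hash value or label that this cell requires, until a key $x'$ that has not been removed appears. Exchange the physical cells of $x$ and $x'$. If the stack runs out, report failure.
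2. Exchange $x$, which is now in an unpinned cell, with the key in the last cell. Drop the last cell.
3. Update `where` and `who`.

We check that the invariants survive. With $\varepsilon\le1/4$ and $n$ large, the table always has more than $z+n/2$ cells, so its last cell lies beyond the grid. Step 2 therefore involves only unpinned cells. It also follows that a key on a stack stays in its reserve cell until it is popped or removed, so $x'$ comes from an unpinned cell.

In step 1, $x'$ has the same hash value or label as $x$, whichever the cell requires. The exchange therefore preserves (I1) and (I2), and it changes neither $Q$ nor any permutation $\pi$. In particular, the memory is unaffected.

#### 4.1.4 Complexity Analysis

Choose $\beta$ so that the stacks use at most $c_0n/4$ words. Then choose $\varepsilon\le\beta/40$ so that the two arrays use at most $c_0n/4$ words. This leaves $cn$ words, where $c=c_0/2$.

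Outside the table we keep only $p$, the coefficients of $h$ and $\sigma$, and a few counters. Every pop is paid for by a removal: either that of the popped key, or that of the key it replaces. The time bounds follow.

It remains to bound the failure probability. This is the purpose of the shifts $\sigma(s)$. Even if the removed keys form an interval, they are spread nearly evenly over the labels.

**Lemma 4.3.** *Fix the initial keys and a set of at most $\varepsilon n$ of them to be removed. The probability that the construction or some removal fails is $O(n^{-4})$.*

In the version without updates, we omit the stacks. The two arrays then occupy $O(z)$ nonzero words. Each nonzero register displaces three keys, and the boot zone contains $z$ keys. So $O(k+z)=O(k+\sqrt n)$ keys are misplaced. This proves Proposition 4.1. ∎

### 4.2 Proof of Theorems 3.4 and 3.1: Static Indexes

**Theorem 3.4.** For (a), build the version without updates. If construction fails, sort the boot zone again and redraw the random choices. Write the string into the memory, and implement select$(i)$ as get$(i)$.

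For (b), store a map from each cell that holds a misplaced key to that key's sorted position. A perfect hash table does this in $O(m+1)$ words with constant lookup time (Fredman et al., 1984). Also store the table's $O(1)$ extra words. Each read of the table becomes one lookup and one read of the sorted array. ∎

**Theorem 3.1.** Take $w=6\lceil\log n\rceil$. Two keys share a code with probability at most $n^2\rho2^{-w}\le\rho n^{-4}$. In that event, leave the table sorted and use binary search. This contributes $O(\min\{1,\rho n^{-4}\}\log n)=O(1+\log\rho)$ to the expected time.

Otherwise, divide $[0,1)$ into $M=2^{\lceil\log n\rceil}$ equal buckets, containing $n_0,\dots,n_{M-1}$ keys. Following Elias (1974), write the histogram in unary:

$$1^{n_0}0\,1^{n_1}0\cdots1^{n_{M-1}}0 .$$

This string has at most $3n$ bits. With $o(n)$ additional bits, including lookup tables, the position of its $j$-th zero can be found in constant time (Clark, 1996). Store these $O(n)$ bits by Theorem 3.4(a), which misplaces $O(n/\log n)$ keys.

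Given $q$, the positions of two consecutive zeros give the sorted positions of the keys in its bucket. Binary search with select then finds $r(q)$. If the bucket has $N_q$ keys, the time is $O(\log(2+N_q))$. Since $\mathbb E N_q\le\rho n/M\le\rho$, Jensen's inequality completes the proof. ∎

### 4.3 Proof of Theorem 3.3: Integer Dictionaries

We use two known results.

- $n$ records with $O(\log n)$-bit integer keys can be sorted in $O(n)$ time and $O(1)$ extra words, using only key reads and exchanges of records. Equal keys are allowed (Franceschini et al., 2007, Section 3).
- A y-fast trie stores $k$ keys of $w$ bits, each with an attached word, in $O(k)$ words. It answers predecessor and successor queries in $O(\log w)$ worst-case time and performs updates in $O(\log w)$ amortized expected time (Willard, 1983, with the hashing of Dietzfelbinger et al., 1994).

#### 4.3.1 Epochs

Fix a large constant $K$ and a small constant $\varepsilon'\le\varepsilon$. An *epoch* that starts with $n$ keys lasts for $\lfloor\varepsilon'n\rfloor$ updates. At its start, we sort the physical table by code and apply Proposition 4.1. The old cycles need not be undone, because the table always contains exactly the current keys.

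If the structure fails, we treat the table as an unsorted list for the rest of the epoch. Operations then cost $O(n)$, which adds $O(n^{-3})$ to their expected cost. We also use an unsorted list while $n$ is below a fixed constant. Epoch boundaries thus depend only on the operation sequence.

#### 4.3.2 Index Construction and Querying

Group the initial identifiers into *blocks* of $K$ consecutive values. In the simulated memory, keep two y-fast tries:

- The first holds the smallest surviving key of each nonempty block, with the block's number.
- The second holds the surviving keys inserted during this epoch, with their identifiers.

They use $O(n/K+\varepsilon'n)$ words, including working space. This is at most $cn$ for suitable $K$ and $\varepsilon'$.

To find the predecessor of $q$ among the initial keys, query the first trie and scan the resulting block with get. Compare the result with the answer from the second trie. The successor among the initial keys lies in the same block or is the next entry of the first trie.

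An insertion calls append and updates the second trie. A deletion finds the key's identifier by a predecessor query, calls remove, and updates the appropriate trie.

#### 4.3.3 Complexity Analysis

Each operation uses $O(1)$ trie operations and $O(K)$ calls to the cycle-coded array, and the simulated memory has constant slowdown. Starting an epoch takes $O(n\log w)$ expected time. We charge this to the $\Omega(n)$ updates of the preceding epoch, or to the initial construction. Since $\log w=O(\log\log n)$, part (a) follows.

For (b), put every $\lceil\log^a n\rceil$-th key, with its rank, in a y-fast trie. Store the trie by Theorem 3.4(a). A query to the trie, followed by binary search with select, takes $O(\log\log n)$ worst-case time. ∎

### 4.4 Proof of Theorem 3.2: Updatable Learned Index

#### 4.4.1 Index Construction and Querying

Use the epochs of Section 4.3.1, with $w=6\lceil\log n\rceil$ in an epoch that starts with $n$ keys. If two initial keys have equal codes, use the unsorted list for that epoch. The initial keys are i.i.d., because the epoch boundaries and the deletions do not depend on key values. So this event has probability at most $\rho n^{-4}$.

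Form blocks of $K$ initial identifiers as before. The *boundary* of a block is the code of its first key. Assign a real number to the last block whose boundary is at most its code, or to the first block if there is none. This partitions $[0,1)$ into intervals, each containing between 1 and $K$ initial keys.

Store the following in the simulated memory:

- the boundaries;
- for each of $M=2^{\lfloor\log(n/K)\rfloor}$ equal buckets of $[0,1)$, the number of boundaries in earlier buckets;
- for each block, a list of the identifiers of the keys inserted into its interval during the epoch.

These take $O(n/K+\varepsilon'n)\le cn$ words and are built in $O(n)$ expected time.

To find the block of $q$, scan the boundaries in its bucket. For a predecessor query, examine the surviving keys of that block, both initial and inserted. If none is at most $q$, move to the previous block and continue. Successor queries are symmetric.

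An insertion calls append and adds the identifier to the list of its block. A deletion finds the identifier by a predecessor query and calls remove. Removed identifiers stay on the lists and are skipped.

#### 4.4.2 Complexity Analysis

Fix an operation and condition on its argument $q$. Consider all keys other than $q$ that are present at some time in the epoch. There are $N\le2n$ of them, and they remain i.i.d. under this conditioning.

The number of boundaries in the bucket of $q$ is at most the number of initial keys there. Its expectation is at most $1+\rho n/M=O(\rho K)$.

Call one of the $N$ keys *stable* if it is initial and is not deleted during the epoch. There are $s\ge n/2$ stable keys, and the operation sequence alone determines which insertions produced them. Given the unordered set of the $N$ values, the stable keys therefore form a uniformly random subset of size $s$.

Walk left from $q$ through these values until $K+1$ stable keys have been passed or the values run out. Do the same to the right. In a random arrangement, the $(K+1)$-st stable key has expected position

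$$(K+1)\frac{N+1}{s+1}=O(K).$$

So both walks have expected length $O(K)$.

The walks contain every key, other than $q$, of every block that the search visits. Indeed, a predecessor search stops no later than the block of the nearest stable key to the left of $q$. No block contains $K+1$ initial keys, so the $(K+1)$-st stable key on the left lies before all visited blocks. Likewise, the $(K+1)$-st stable key on the right lies after the block of $q$. The argument for successors is symmetric.

Each visited block contains an initial key, so the walks also bound the number of visited blocks. The expected time is therefore $O(\rho K+K^2)$. Rebuilding adds $O(1)$ amortized expected time per update, and the unsorted-list case adds $O(\rho n^{-3})$. ∎

### 4.5 Proof of Theorem 3.5: Misplaced Keys Are Necessary

By the simulation in Theorem 3.4(b), which does not use codes, it suffices to consider a sorted array with an advice string $Z$ of $S=O((m+1)\log n)$ bits. Reading $Z$ is free. We may fix all random bits without increasing the expected cost. In this section the keys are numbered $a_1<\dots<a_n$, and $a_0=0$.

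We need the following form of the lower bound of Yao and Yao (1976).

**Lemma 4.4.** *Let $N$ be sufficiently large, and let $N$ keys and $q$ be independent and uniform. An algorithm without advice that reads at most $\tau$ cells of the sorted array, where $\tau+1\le\frac16\log\log N$, outputs $r(q)$ with probability at most $0.1$.*

We remove the advice by revealing most of the input, in the spirit of presampling arguments (Unruh, 2007). Let $\lambda=\lfloor\sqrt{n/S}\rfloor$, which we may assume is large. Let $t\ge1$ be an integer upper bound on the expected number of reads. Suppose, for a contradiction, that

$$10t+1\le\tfrac16\log\log(\lambda-1).$$

Put $M=\lfloor n/\lambda\rfloor$. For $1\le j\le M$, define

$$I_j=[a_{(j-1)\lambda},a_{j\lambda}),\qquad X_j=(a_{(j-1)\lambda+1},\dots,a_{j\lambda-1}).$$

Let $J$ contain each $j$ independently with probability $\gamma=1/(100t)$. Let $W$ consist of $J$ and all keys outside the blocks $X_j$ with $j\in J$. Given $W$, these blocks are independent, and $X_j$ is a sorted uniform sample of $\lambda-1$ points in $I_j$.

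Let $\mathcal E_j$ be the event that all of the following hold:

- $j\in J$ and $q\in I_j$;
- the algorithm outputs $r(q)$ after at most $10t$ reads;
- it reads no cell of any $X_i$ with $i\in J\setminus\{j\}$.

By Markov's inequality, the algorithm makes at most $10t$ reads with probability at least $0.9$. The query lies outside all the $I_j$ with probability at most $\lambda/(n+1)\le0.1$. Since $J$ is independent of the run,

$$\sum_j\mathbb P(\mathcal E_j)\ge0.8\,\gamma\,(1-10t\gamma)=0.72\,\gamma. \tag{1}$$

Now fix $W$. For $j\in J$, let $\Delta_j$ be the total variation distance between the law of $(X_j,Z)$ and the product of its marginals. The blocks are independent, so their mutual informations with $Z$ sum to at most $S$. Pinsker's inequality gives

$$\sum_{j\in J}\Delta_j^2\le S.$$

Given $W$, the event $\mathcal E_j$ is determined by $q$, $X_j$ and $Z$. If $Z$ were independent of $X_j$, Lemma 4.4 would bound its probability, conditioned on $q\in I_j$, by $0.1$. Hence, for $j\in J$,

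$$\mathbb P(\mathcal E_j\mid W)\le|I_j|\,(0.1+\Delta_j).$$

We have $\mathbb E|I_j|^2=\frac{\lambda(\lambda+1)}{(n+1)(n+2)}\le 2\lambda^2/n^2$, and $J$ is independent of the keys. By Cauchy–Schwarz,

$$\sum_j\mathbb P(\mathcal E_j)\le0.1\,\gamma+\sqrt{\gamma\cdot\frac{2\lambda}{n}\cdot S}\le0.1\,\gamma+\sqrt{2\gamma/\lambda}. \tag{2}$$

Inequalities (1) and (2) imply $\gamma\le6/\lambda$, that is, $t\ge\lambda/600$. For large $\lambda$, this contradicts our assumption on $t$. The expected number of reads is therefore $\Omega(\log\log\lambda)=\Omega(\log\log(n/S))$. ∎

## 5 Conclusion

For keys distinguished by $O(\log n)$ bits, an index of up to a small constant times $n$ words can be stored in the order of the keys, with constant slowdown. For i.i.d. keys with bounded density, this gives constant expected query time together with constant space overhead. For arbitrary integers of $O(\log n)$ bits, it gives an implicit ordered dictionary with optimal query time.

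The results are asymptotic. The constants in the construction are large, and we make no claim about practical speed. Our update bounds are amortized and expected, and they assume a sequence fixed in advance. Worst-case updates, keys much longer than $\log n$ bits, and the cost of range scans in external memory remain open.

## A Proofs

**Proof of Lemma 4.2.** For $e\in[D]$, $j\in[V^2]$ and $b\in[V]$, let $u$ be the first $e$ digits of $y_j$ followed by $b$. Entry $(e,j,b)$ stores two things:

- the number $r$ of codes among $y_0,\dots,y_{V^2-1}$ whose first $e+1$ digits are lexicographically smaller than $u$;
- a flag indicating whether any of these codes begins with $u$.

An entry fits in three digits and can be computed by binary search. There are $DV^3$ entries, which gives $B$ digits.

Given $y$, start with $j=0$. In round $e=0,\dots,D-1$, we maintain that $y_j$ and $y$ agree on their first $e$ digits. Read entry $(e,j,b)$, where $b$ is the next digit of $y$.

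If the flag is off, exactly $r$ of the codes are at most $y$, and we return $r$. Otherwise $y_r$ is the first code that begins with $u$, and we set $j=r$. If all $D$ rounds finish, then $y=y_j$ and we return $j+1$. ∎

**Proof of Lemma 4.3.** Let $X$ be the set of initial keys that are removed. Charge each pop to the popped key if that key was already removed. Charge every other pop, and any attempt to pop an empty stack, to the key being replaced.

The first kind of charge goes to a key removed from a reserve cell. The second goes to a key removed from a pinned cell. So no key is charged twice, and a charged key has the label or hash value of the stack concerned. A stack therefore cannot fail if its initial size is at least the number of keys in $X$ with that label or hash value.

Let $\theta=\beta n/(12V)$. For large $n$, each of the two reserves has $V^2\ell'\ge\beta n/3$ keys. Every label stack has exactly $V\ell'\ge\theta$ entries. It suffices that the following hold for each $b\in[V]$:

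1. At least $B$ keys of the boot zone have hash value $b$.
2. At least $\theta$ keys of the hash reserve have hash value $b$.
3. At most $\theta$ keys of $X$ have hash value $b$.
4. At most $\theta$ grid keys of $X$ have label $b$.

Condition 1 ensures that the construction succeeds, since it places only $B$ keys.

We use the inequality of Bellare and Rompel (1994). If $k\ge4$ is even and $Y$ is a sum of $k$-wise independent variables in $[0,1]$ with mean $\mu$, then

$$\mathbb P(|Y-\mu|\ge\delta)\le8\left(\frac{k\mu+k^2}{\delta^2}\right)^{k/2}.$$

Take $k=100$.

- In condition 1, the mean lies in $[2B,8B]$, so a violation is a deviation of at least $B\ge V$.
- In condition 2, the mean lies between $2\theta$ and $O(\theta)$, so a violation is a deviation of at least $\theta\ge V$.
- In condition 3, the mean is at most $2\varepsilon n/V\le0.6\,\theta$, so a violation is a deviation of at least $0.4\,\theta$.

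Each of these has probability $O(V^{-50})$.

For condition 4, let $Y_s$ be the number of keys of $X$ in the segment with label $b$ among segments $sV,\dots,sV+V-1$. The variables $Y_s/\ell$ lie in $[0,1]$. They are 100-wise independent, because $Y_s$ depends only on $\sigma(s)$.

Each grid key has label $b$ with probability at most $2/V$, so $\mathbb E\sum_sY_s\le0.6\,\theta$. The sum $\sum_sY_s/\ell$ has mean at most $V$, and a violation is a deviation of at least $0.4\,\theta/\ell\ge\beta V/15$. This too has probability $O(V^{-50})$.

A union bound over the $4V$ conditions, together with the error of the primality test, gives $O(V^{-49}+n^{-5})=O(n^{-4})$. ∎

**Proof of Lemma 4.4.** We may assume that the algorithm is deterministic and makes exactly $\tau$ reads. Regard positions $0$ and $N+1$ as already read, with values $0$ and $1$. Add one final read at the position that the algorithm outputs. Write $r=r(q)$. If the output is correct, position $r$ has been read.

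After $i$ reads, let $u\le r<v$ be the nearest read positions on either side. Define

$$H_i=N^{8^{-i}/2},\qquad E_i=\{\min(r-u,\;v-1-r)\ge H_i\}.$$

Since $r$ is uniform on $\{0,\dots,N\}$, the event $E_0$ fails with probability $O(N^{-1/2})$.

Condition on $q$ and the first $i$ answers. These determine $u$, $v$ and the next position read. The $k=v-u-1$ keys between positions $u$ and $v$ form a sorted uniform sample from $(a_u,a_v)$. Thus $r-u$ is binomial with parameters $k$ and $\alpha=(q-a_u)/(a_v-a_u)$. Put $\mu=k\min(\alpha,1-\alpha)$. There are two cases.

- If $\mu\le H_i^{3/4}$, Markov's inequality bounds the conditional probability of $E_i$ by $H_i^{-1/4}$.
- If $\mu>H_i^{3/4}$, the binomial has variance at least $\mu/2$, so each of its values has probability $O(H_i^{-3/8})$. For $E_i$ to hold while $E_{i+1}$ fails, $r$ must lie within $H_{i+1}+1$ of the next position read. Since $H_{i+1}=H_i^{1/8}$, this has probability $O(H_i^{-1/4})$.

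In both cases, $\mathbb P(E_i\setminus E_{i+1})=O(H_i^{-1/4})$.

The bound on $\tau$ gives $H_i\ge2^{\sqrt{\log N}/2}$ for all $i\le\tau+1$. Hence $E_{\tau+1}$ fails with probability

$$O\big((\tau+1)\,2^{-\sqrt{\log N}/8}\big)=o(1).$$

When $E_{\tau+1}$ holds, position $r$ has not been read, so the output is wrong. ∎
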